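# One-Shot Averaging for Distributed TD($\lambda$) with Exponentially Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation by $N$ agents that each observe $T$ transitions of the same Markov chain and average their parameter vectors once, at the end. Tian, Paschalidis and Olshevsky bounded the mean squared error of this scheme, with TD($\lambda$) as the local method, by $\tilde O(1/(NT))+\tilde O(1/T^2)$. We show that the second term is unavoidable for their method, and we give a local method that replaces it by $e^{-\Omega(T)}$. A single average then yields a linear speedup, with no logarithmic loss, for up to $e^{cT}$ agents instead of about $T$. Whenever $\log N=o(T)$, the error also has the exact leading constant of centralized Polyak–Ruppert averaged TD($\lambda$). For a fixed discount factor, the rate $c$ is optimal among all averaging schemes, up to one logarithm of the conditioning of the features.

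## 1 Introduction

Temporal difference (TD) learning is the standard way to estimate the value function of a policy from observed transitions, and it supplies the critic in most actor-critic methods. With linear function approximation, TD($\lambda$) converges to the solution of a linear system determined by the stationary distribution of the chain (Tsitsiklis and Van Roy, 1997). When $N$ agents sample the chain independently, one hopes to solve this system with an $N$ times smaller mean squared error.

Such linear speedups have been proved under Markov sampling for methods that communicate repeatedly (Khodadadian et al., 2022; Dal Fabbro et al., 2023; Mangold et al., 2024; Naskar et al., 2025). Liu and Olshevsky (2023) showed that one final average is enough for TD(0) with i.i.d. samples. The work closest to ours is Tian et al. (2024), which extends this to TD($\lambda$) with Markov sampling and obtains the bound $\tilde O(1/(NT))+\tilde O(1/T^2)$. The second term is the squared bias of one agent. Averaging does not reduce it, so the speedup ends at about $T$ agents.

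Reducing local bias in order to use more machines is a familiar idea for i.i.d. data (Zhang et al., 2013). For Markov data, the known ways to reduce bias all have a cost.

- Richardson–Romberg extrapolation of a fixed order (Huo et al., 2022) leaves a polynomial bias.
- Unbiased multilevel estimators (Blanchet et al., 2019) use runs of unbounded random length.
- One can discard $q$ transitions before each update or batch (Nagaraj et al., 2020; Li et al., 2021; Mangold et al., 2024). This leaves at most $T/q$ updates, so the usual bias estimate has the form $e^{-cq}+e^{-cT/q}$, which is never below $e^{-c\sqrt T}$.

Our contribution is a local method whose bias is exponentially small in $T$ itself, together with lower bounds showing that this order cannot be improved. The sampling model and the communication are those of Tian et al. (2024): each agent sends one vector, and the vectors are averaged. None of our constants depends on the number of states.

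## 2 Background

### 2.1 Markov Decision Process (MDP)

We fix a policy in a finite MDP with discount factor $\gamma\in(0,1)$. It induces a Markov chain on the state space $S$, with transition matrix $P$ and stationary distribution $\mu$. Let $D=\operatorname{diag}(\mu)$. A transition from $s$ to $s'$ earns the reward $r(s,s')$, scaled so that $|r(s,s')|\le1$. The vector of expected rewards has entries $R(s)=\sum_{s'}P(s,s')r(s,s')$. The agents learn about $P$ and $r$ only through the transitions they observe. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

### 2.2 Value Function Approximation

The value of state $s$ is approximated by $\phi(s)^T\theta$ with $\theta\in\mathbb R^d$. Let $\Phi$ be the matrix with rows $\phi(s)^T$.

**Assumption 2.1.** We have $\|\phi(s)\|\le1$ for all $s$, and $\Phi^TD\Phi\succeq\omega I$ for some $\omega\in(0,1]$.

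Fix $\lambda\in[0,1]$ and put $\beta=\gamma\lambda$. Along a trajectory $s_0,s_1,\dots$, define

$$\psi_t=\phi(s_t)-\gamma\phi(s_{t+1}),\qquad \delta_t(\theta)=r(s_t,s_{t+1})-\psi_t^T\theta,$$

$$z_0=\phi(s_0),\qquad z_t=\beta z_{t-1}+(1-\beta)\phi(s_t),\qquad g_t(\theta)=\delta_t(\theta)z_t .$$

Thus $g_t$ is the TD($\lambda$) update direction, with the eligibility trace normalized so that $\|z_t\|\le1$. In the stationary regime, where the chain and the trace extend to time $-\infty$, the mean of $g_t(\theta)$ is $b-A\theta$, with

$$A=(1-\beta)\Phi^TD(I-\beta P)^{-1}(I-\gamma P)\Phi,\qquad b=(1-\beta)\Phi^TD(I-\beta P)^{-1}R. \tag{1}$$

The target is the TD($\lambda$) stationary point $\theta^*=A^{-1}b$. It is not affected by the normalization.

### 2.3 Distributed Model and Algorithm

Each of $N$ agents observes $T$ consecutive transitions. The trajectories are independent and have arbitrary initial distributions. In a *one-shot averaging scheme*, agent $i$ computes a vector $\theta(i)$ from its own trajectory and private randomness, and the output is $\bar\theta=\frac1N\sum_i\theta(i)$.

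Our agents use batched TD($\lambda$) updates $\theta\mapsto\theta+M\hat g$, where $\hat g$ is an average of update directions and $M$ estimates $A^{-1}$. There are two parameters, an integer block length $n$ and an accuracy level $\ell\ge1$. Set

$$\alpha=\frac{1-\gamma}{4},\qquad \eta=\frac{(1-\gamma)^2\omega}{16},\qquad \Lambda=\log\frac{64}{\eta},\qquad B=I-\alpha A,$$

and let $K$ be the smallest power of two with $K\ge\ell/\eta$. We construct $M$ from a block $s_0,\dots,s_n$ by estimating the first $K$ terms of the series $A^{-1}=\alpha\sum_{k\ge0}B^k$.

Within this block the trace is replaced by a random *anchor* state. Let $a_0=s_0$. Using an independent coin at each step, keep $a_{t+1}=a_t$ with probability $\beta$, and otherwise reset $a_{t+1}=s_{t+1}$. Put $A_t=\phi(a_t)\psi_t^T$.

For $1\le k<K$, let $q$ be the largest power of two with $q\le k$, and define

$$L=\Big\lfloor\frac{n}{8q}\Big\rfloor,\qquad m=\Big\lfloor\frac{\eta k}{4\Lambda}\Big\rfloor,\qquad B_j=I-\frac{\alpha}{L}\sum_{t=(2j-1)L}^{2jL-1}A_t\quad(j\ge1). \tag{2}$$

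Let $U_{j,i}$ be the sum of the $\binom ji$ products obtained by deleting $i$ factors from $B_j\cdots B_1$. With $G_0=I$, set

$$G_k=\sum_{i=0}^{m}(-1)^{m-i}\binom{k}{m-i}U_{k+i,i},\qquad M=\alpha\sum_{k=0}^{K-1}G_k. \tag{3}$$

Since $2L(k+m)\le 4Lk\le n$, every $G_k$ can be computed from the same $n$ transitions.

> **Algorithm 1: Bias-corrected TD($\lambda$) with one-shot averaging**
>
> The routine $\mathrm{Update}(\theta,h)$ uses the next $h+2n$ transitions:
>
> 1. Call the current state $s_0$, restart the trace, and compute $\hat g=\frac1h\sum_{t=n}^{n+h-1}g_t(\theta)$.
> 2. With $M$ built from the following $n$ transitions, return $\theta+M\hat g$.
>
> Each agent $i$ computes $\theta'(i)=\mathrm{Update}(0,n)$ and then $\theta(i)=\mathrm{Update}(\theta'(i),T-5n)$.
>
> Return $\bar\theta=\frac1N\sum_{i=1}^N\theta(i)$.

No $d\times d$ matrix has to be formed. For each $q$, the vectors $U_{j,i}\hat g$ satisfy
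$$U_{j,i}\hat g=B_jU_{j-1,i}\hat g+U_{j-1,i-1}\hat g,$$
and only the indices $i\le\eta q/(2\Lambda)$ are needed. Each $A_t$ has rank at most one. Summing over $q$, an agent stores $O(\ell+\Lambda)$ vectors and performs $O(dT+dn(\ell+\Lambda))$ arithmetic operations in one pass over its data.

### 2.4 Markov Sampling and Mixing

We use one constant for the memory of both the chain and the trace.

**Assumption 2.2.** There is $\tau\ge1/(1-\beta)$ such that $\|P^t(s,\cdot)-\mu\|_1\le4e^{-t/\tau}$ for all $s$ and $t$.

This is the usual uniform mixing assumption. Indeed, a bound $c_0\rho^t$ implies it for every $\tau\ge\max\{1/(1-\beta),\,a/\log(1/\rho)\}$, where $a=\max\{1,\log_2c_0\}$, because $\min\{2,c_0\rho^t\}\le2(c_0\rho^t)^{1/a}\le4\rho^{t/a}$.

Throughout, $C$ denotes a quantity that may change from line to line and is at most $c(\tau/\eta)^c$ for an absolute constant $c$.

### 2.5 Convergence times for centralized and averaged TD($\lambda$)

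Our centralized benchmark is

$$\sigma^2=\operatorname{tr}\big(A^{-1}\Gamma A^{-T}\big),\qquad \Gamma=\sum_{j\in\mathbb Z}\mathbb E\big[g_0(\theta^*)g_j(\theta^*)^T\big],$$

where the expectations are taken in the stationary regime. The matrix $A^{-1}\Gamma A^{-T}$ is the asymptotic covariance of Polyak–Ruppert averaged TD($\lambda$); see Konda (2002) and Mou et al. (2024). So $\sigma^2/(NT)$ is the asymptotic error of that method on a single trajectory of length $NT$.

In Tian et al. (2024), each agent runs ordinary TD($\lambda$), with step size $2/(\omega(1-\gamma)(t+1))$ when $\lambda=0$. Markov noise is known to create a bias of the order of the step size (Huo et al., 2022; Lauand and Meyn, 2024). The next lemma confirms that no sharper analysis of their method can remove the $1/T^2$ term.

**Lemma 2.1.** *There is a two-state problem with $\gamma=\omega=1/2$ on which one-shot averaging of ordinary TD(0), with this step size, $\theta_0=0$ and stationary initial states, satisfies*
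$$\mathbb E\|\bar\theta-\theta^*\|^2\ge\frac{4-o(1)}{T^2}\qquad\text{as }T\to\infty,\text{ uniformly in }N.$$

## 3 Main Result

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, $\ell\ge1$, and*
$$\frac{256\,\tau\Lambda\ell}{\eta}\le n\le\frac T6. \tag{4}$$
*Then, for every $N\ge1$, Algorithm 1 satisfies*
$$\Big|\,\mathbb E\|\bar\theta-\theta^*\|^2-\frac{\sigma^2}{NT}\Big|\le\frac CN\Big(\frac{n}{T^2}+\frac1{n^2}\Big)+Ce^{-2\ell}.$$
*Moreover, $\sigma^2\le C$.*

Two choices of the parameters are of interest. First, for $T\ge1800\tau\Lambda/\eta$, the values $n=\lfloor T/6\rfloor$ and $\ell=\eta T/(1800\tau\Lambda)$ satisfy (4). They give, for all $N$,

$$\mathbb E\|\bar\theta-\theta^*\|^2\le\frac{C}{NT}+C\exp\Big(-\frac{\eta T}{900\,\tau\Lambda}\Big). \tag{5}$$

The speedup is therefore linear as long as $\log(NT)\le\eta T/(900\tau\Lambda)$.

Second, take $\ell=\log(NT)$ and $n=\lceil\max\{T^{2/3},\,256\tau\Lambda\ell/\eta\}\rceil$. Whenever this $n$ is at most $T/6$,

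$$\Big|\,NT\cdot\mathbb E\|\bar\theta-\theta^*\|^2-\sigma^2\Big|\le C\Big(T^{-1/3}+\frac{\log N}{T}\Big). \tag{6}$$

So the centralized constant is attained throughout the range $\log N=o(T)$. This limit needs no knowledge of $\omega$ or $\tau$: the values $\tau=1/\omega=\log(T/\log(NT))$ are eventually valid, and with them the right side of (6) still tends to zero. For a fixed problem and $N$ polynomial in $T$, each agent uses $O(dT)$ operations and $O(d\log T)$ memory.

Our second theorem shows that the range of $N$ in (5) is essentially the largest possible.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$, $\lambda\in[0,1]$, $\omega\le1/5$ and $\tau\ge\max\{2,1/(1-\beta)\}$. The following hold for problems with $d=1$ that satisfy Assumptions 2.1 and 2.2.*

*(a) There is a family of five-state problems, with stationary initial states, such that any one-shot averaging scheme with $\mathbb E\|\bar\theta-\theta^*\|^2\le1/N$ on the whole family must have*
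$$\log N\le50+1500\,\frac{\omega T}{\tau}.$$

*(b) For each $T$ there are two problems, with a fixed initial state, such that every algorithm has mean squared error at least $16^{-(T+1)/\tau}$ on one of them. This holds for any number of agents and any amount of communication.*

For fixed $\gamma$ and large $T$, (5) and part (a) place the logarithm of the largest $N$ that permits a linear speedup between constant multiples of
$$\frac{\omega T}{\tau\log(1/\omega)}\qquad\text{and}\qquad\frac{\omega T}{\tau}.$$
Part (b) shows that, with arbitrary initial states, even unlimited communication cannot extend a linear speedup beyond $e^{O(T/\tau)}$ agents.

As in Tian et al. (2024), independence reduces the problem to the variance and the bias of one agent:

$$\mathbb E\|\bar\theta-\theta^*\|^2=\frac1{N^2}\sum_i\mathbb E\|\theta(i)-\theta^*\|^2+\frac1{N^2}\sum_{i\ne j}\big(\mathbb E\theta(i)-\theta^*\big)^T\big(\mathbb E\theta(j)-\theta^*\big). \tag{7}$$

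Our update is a classical one-step estimator (van der Vaart, 1998). Estimating an inverse through its Neumann series is also standard for i.i.d. data (Agarwal et al., 2017). The obstacle under Markov sampling is that $k$ factors drawn from $n$ transitions are only about $n/k$ steps apart. Their dependence creates a bias of about $e^{-n/(k\tau)}$, and we need $k$ as large as a constant multiple of $n$.

Formula (3) overcomes this by applying the sparse grid construction of Smolyak (1963) to the $k$ *time gaps* in front of the factors. The effect is to raise the bias to the power $m+1$. Since $m$ is proportional to $k$, the dependence on $k$ in the exponent cancels. The coefficients in (3) grow exponentially in $k$, but more slowly than the products contract, so the variance stays under control.

## 4 Proof of Theorem 3.1

For the analysis, let $a'_t$ be a second anchor with its own independent coins. Then $X_t=(s_t,a_t,a'_t)$ is a finite Markov chain. Let $Q$ be its transition matrix and $\nu$ its law in the stationary regime. We write $\mathbb E_x$ for the expectation given $X_0=x$.

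Suppose that $a_0=a'_0=s_0$, or that the process is stationary. Given the whole state sequence, the two anchor processes are independent, and

$$\mathbb E[\phi(a_t)\mid\text{states}]=\mathbb E[\phi(a'_t)\mid\text{states}]=z_t, \tag{8}$$

because these conditional means satisfy the recursion that defines $z_t$. In particular, $A_t$ has stationary mean $A$. Also, $\|A_t\|\le2$ and $\|b\|\le1$.

We need four lemmas, which are proved after the theorem. The first is classical (Tsitsiklis and Van Roy, 1997).

**Lemma 4.1.** *For all $v$, $v^TAv\ge(1-\gamma)v^T\Phi^TD\Phi v$. Consequently $\|A^{-1}\|\le1/\eta$ and $\|\theta^*\|\le1/\eta$.*

**Lemma 4.2.** *For all $x$ and $t$, $\|Q^t(x,\cdot)-\nu\|_1\le8e^{-t/(2\tau)}$. If $f_t=f(X_t,X_{t+1})$ is vector valued, has stationary mean zero and satisfies $\|f\|\le1$, then for any initial state and any $t_0\ge0$, $h\ge1$,*
$$\|\mathbb Ef_t\|\le8e^{-t/(2\tau)},\qquad\Big\|\frac1h\sum_{t=t_0}^{t_0+h-1}f_t\Big\|_{L^2}\le7\sqrt{\frac\tau h}.$$

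**Lemma 4.3.** *Assume (4). Let $\xi=\frac1h\sum_{t=n}^{n+h-1}g_t(\theta^*)$ and $\hat A=\frac1h\sum_{t=n}^{n+h-1}z_t\psi_t^T$. Then $\sigma^2\le C$, and for any initial state and any fixed vector $v$,*
$$\|\mathbb E\xi\|+\|\mathbb E\hat A-A\|\le Ce^{-\ell},\qquad\|(\hat A-A)v\|_{L^2}\le\frac{C\|v\|}{\sqrt h},\qquad\Big|\mathbb E\|A^{-1}\xi\|^2-\frac{\sigma^2}h\Big|\le\frac C{h^2}.$$

**Lemma 4.4.** *Assume (4), and put $\zeta=n^{-1/2}+e^{-\ell}$. For any initial state and any fixed vector $v$,*
$$\|\mathbb EM-A^{-1}\|\le\frac{e^{-\ell}}\eta,\qquad\|(M-A^{-1})v\|_{L^2}\le C\zeta\|v\|.$$

*Proof of Theorem 3.1.* Consider one call $\theta^+=\mathrm{Update}(\theta,h)$, where $\theta$ may depend on the past. Put $\Delta=\theta-\theta^*$. Since $\hat g=\xi-\hat A\Delta$, we have $\theta^+-\theta^*=Y_0+Y_1+Y_2$, where

$$Y_0=A^{-1}\xi,\qquad Y_1=A^{-1}(A-\hat A)\Delta,\qquad Y_2=(M-A^{-1})\hat g .$$

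By the Markov property, Lemma 4.3 applies conditionally on the history before the call. With Lemma 4.1 and $\|A\|,\|\hat A\|\le2$, it gives

$$\|Y_0\|_{L^2}\le\frac C{\sqrt h},\qquad\|Y_1\|_{L^2}\le\frac{C\|\Delta\|_{L^2}}{\sqrt h},\qquad\|\hat g\|_{L^2}\le\frac C{\sqrt h}+2\|\Delta\|_{L^2}, \tag{9}$$

$$\|\mathbb E(Y_0+Y_1)\|\le Ce^{-\ell}\big(1+\|\Delta\|_{L^2}\big). \tag{10}$$

Let $\mathcal F$ be the history at the end of step 1. Both $\hat g$ and $Y_0$ are $\mathcal F$-measurable. Lemma 4.4, applied conditionally on $\mathcal F$, gives

$$\|\mathbb E[Y_2\mid\mathcal F]\|\le Ce^{-\ell}\|\hat g\|,\qquad\|Y_2\|_{L^2}\le C\zeta\|\hat g\|_{L^2}. \tag{11}$$

In the first call, $h=n$ and $\|\Delta\|=\|\theta^*\|\le C$. So (9) and (11) show that $\|\theta'(i)-\theta^*\|_{L^2}\le C\zeta$.

In the second call, $h=T-5n\ge T/6\ge n$ and $\|\Delta\|_{L^2}\le C\zeta$. Hence $\|\hat g\|_{L^2}\le C\zeta$. Since $\zeta\le2$, (10) and (11) bound the bias:

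$$\|\mathbb E\theta(i)-\theta^*\|\le Ce^{-\ell}. \tag{12}$$

For the second moment, we use Cauchy–Schwarz, after conditioning on $\mathcal F$ in the term $\mathbb E\,Y_0^TY_2$:

$$\begin{aligned}\big|\mathbb E\|\theta(i)-\theta^*\|^2-\mathbb E\|Y_0\|^2\big|&\le2|\mathbb E\,Y_0^TY_1|+2|\mathbb E\,Y_0^TY_2|+\|Y_1+Y_2\|_{L^2}^2\\&\le C\Big(\frac\zeta h+\frac{e^{-\ell}\zeta}{\sqrt h}+\frac{\zeta^2}h+\zeta^4\Big)\\&\le C\Big(\frac\zeta T+\zeta^4+e^{-2\ell}\Big).\end{aligned}$$

Now $\zeta^4\le8(n^{-2}+e^{-4\ell})$. The arithmetic–geometric mean inequality gives $n^{-1/2}/T\le n/T^2+1/n^2$ and $e^{-\ell}/T\le e^{-2\ell}+1/T^2$. By Lemma 4.3,
$$\Big|\mathbb E\|Y_0\|^2-\frac{\sigma^2}T\Big|\le\frac C{h^2}+\frac{5n\sigma^2}{hT}\le\frac{Cn}{T^2}.$$
Therefore

$$\Big|\mathbb E\|\theta(i)-\theta^*\|^2-\frac{\sigma^2}T\Big|\le C\Big(\frac n{T^2}+\frac1{n^2}+e^{-2\ell}\Big). \tag{13}$$

Substituting (12) and (13) into (7) proves the theorem. ∎

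### 4.1 Proof of Lemma 4.1

By Jensen's inequality, $P$ is nonexpansive in the norm $\|y\|_D=(y^TDy)^{1/2}$. In the identity
$$(I-\beta P)^{-1}(I-\gamma P)=I-(\gamma-\beta)P(I-\beta P)^{-1},$$
the last term therefore has $D$-norm at most $(\gamma-\beta)/(1-\beta)$. By (1),
$$v^TAv\ge\big((1-\beta)-(\gamma-\beta)\big)\|\Phi v\|_D^2=(1-\gamma)\|\Phi v\|_D^2 .$$
This is at least $\eta\|v\|^2$, so $\|A^{-1}\|\le1/\eta$. The bound on $\theta^*$ follows from $\|b\|\le1$. ∎

### 4.2 Proof of Lemma 4.2

The first claim is trivial for $t=0$. Let $t\ge1$ and $t_1=\lceil t/2\rceil$. Couple the state sequence with a stationary copy so that the two agree from time $t_1$ on, except with probability at most $2e^{-t_1/\tau}$. Use the same anchor coins in both copies.

If the states agree from $t_1$ on and each anchor is reset at some time in $\{t_1,\dots,t\}$, then the two values of $X_t$ agree. The probability that some anchor is not reset is at most $2\beta^{t/2}\le2e^{-t/(2\tau)}$, since $\beta\le e^{-(1-\beta)}\le e^{-1/\tau}$. The coupling thus fails with probability at most $4e^{-t/(2\tau)}$. This proves the $\ell_1$ bound, and with it the bound on $\|\mathbb Ef_t\|$.

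For $j\ge1$, conditioning on $X_0,\dots,X_{t+1}$ gives $|\mathbb Ef_t^Tf_{t+j}|\le8e^{-(j-1)/(2\tau)}$. Since $\sum_{j\ge0}e^{-j/(2\tau)}\le1+2\tau$, a sum of $h$ consecutive terms has second moment at most $h(1+16(1+2\tau))\le49\tau h$. ∎

### 4.3 Proof of Lemma 4.3

The functions $\delta_t(\theta^*)\phi(a_t)$ and $(A_t-A)v$ have stationary mean zero and are bounded by $C$ and $4\|v\|$, respectively. By (8), their conditional means given the states are $g_t(\theta^*)$ and $(z_t\psi_t^T-A)v$. The first two displayed bounds now follow from Lemma 4.2, Jensen's inequality and $n/(2\tau)\ge\ell$.

For the third bound, put $f_t=\delta_t(\theta^*)A^{-1}\phi(a_t)$, and define $f'_t$ in the same way with $a'_t$. Let $p_j(x)=\mathbb E_x[f_0^Tf'_j]$ for $j\ge0$. Conditioning as in the preceding proof gives $\max_x|p_j(x)|\le Ce^{-j/(2\tau)}$. The anchors are conditionally independent, so with $x=(s_0,s_0,s_0)$,
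$$c(t,j):=\mathbb E\big[(A^{-1}g_t(\theta^*))^TA^{-1}g_{t+j}(\theta^*)\big]=\mathbb E[f_t^Tf'_{t+j}]=(Q^tp_j)(x).$$

The stationary counterpart of $c(t,j)$ is $c_j=\sum_x\nu(x)p_j(x)$. Thus $\sigma^2=c_0+2\sum_{j\ge1}c_j\le C$. Lemma 4.2 also gives $|c(t,j)-c_j|\le Ce^{-(t+j)/(2\tau)}$.

Expand $h^2\mathbb E\|A^{-1}\xi\|^2$ as a double sum, and replace each $c(t,j)$ by $c_j$. This changes the sum by at most $C$. The result is $hc_0+2\sum_{j=1}^{h-1}(h-j)c_j$, which differs from $h\sigma^2$ by at most $2\sum_jj|c_j|\le C$. ∎

### 4.4 Proof of Lemma 4.4

Fix $1\le k<K$, and let $q,L,m,B_j$ be as in (2). Since $q\le K/2<\ell/\eta$, condition (4) gives $n/(8q)\ge32\tau\Lambda$. Hence

$$L\ge\frac n{16q}\ge\max\Big\{\frac n{16k},\,16\tau\Lambda\Big\},\qquad\varepsilon:=8e^{-L/(2\tau)}\le\eta. \tag{14}$$

For the analysis we let the chain run forever, so that $B_j$ is defined for every $j$.

**Step 1: each factor contracts.** The stationary calculation is the usual one for TD(0); compare Mangold et al. (2024). In stationarity, $\mathbb E\|A_0v\|^2\le\mathbb E(\psi_0^Tv)^2\le4\|\Phi v\|_D^2$. By Lemma 4.1,
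$$\mathbb E_\nu\|(I-\alpha A_0)v\|^2\le\|v\|^2-\big(2\alpha(1-\gamma)-4\alpha^2\big)\|\Phi v\|_D^2\le(1-4\eta)\|v\|^2 .$$
Jensen's inequality then gives $\|B\|\le1-\eta$.

The function $x\mapsto\mathbb E_x\|(I-\alpha A_0)v\|^2$ takes values in $[0,\frac94\|v\|^2]$. So for $t\ge L$ and every $x$, Lemma 4.2 gives
$$\mathbb E_x\|(I-\alpha A_t)v\|^2\le\big(1-4\eta+\tfrac98\varepsilon\big)\|v\|^2\le(1-\eta)^2\|v\|^2 .$$
By convexity and the Markov property, for all $j\ge1$ and all $v$,

$$\mathbb E\big[\|B_jv\|^2\mid X_0,\dots,X_{2(j-1)L}\big]\le(1-\eta)^2\|v\|^2. \tag{15}$$

**Step 2: $G_k$ is a sum of mixed differences.** For $u\in\{0,1,\dots\}^k$, let $|u|=u_1+\dots+u_k$ and
$$W(u)=B_{j_k}\cdots B_{j_1},\qquad j_p=p+u_1+\dots+u_p .$$
Thus $u_p$ counts the matrices skipped just before the $p$-th factor. Set $W(u)=0$ if some coordinate of $u$ is negative, and define
$$\nabla W(u)=\sum_{u'\in\{0,1\}^k}(-1)^{|u'|}W(u-u').$$

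The vectors $u$ with $|u|\le i$ correspond to the $k$-element subsets of $\{1,\dots,k+i\}$, so $\sum_{|u|\le i}W(u)=U_{k+i,i}$. Grouping terms by $|u'|=m-i$ and comparing with (3), we obtain

$$G_k=\sum_{|u|\le m}\nabla W(u). \tag{16}$$

Expand (16) as $G_k=\sum_{|u|\le m}w_uW(u)$ with deterministic coefficients $w_u$. If $u$ has $p$ nonzero coordinates, then $\nabla W(u)$ consists of $2^p$ signed products, and the signs sum to zero unless $u=0$. Hence $\sum_uw_u=1$.

To bound the absolute sum, put $\varrho=\eta/16$ and use $1\le\varrho^{|u|-m}$ for $|u|\le m$. This gives

$$\sum_u|w_u|\le\varrho^{-m}\Big(1+\frac{2\varrho}{1-\varrho}\Big)^k\le e^{m\Lambda}e^{\eta k/4}\le e^{\eta k/2}. \tag{17}$$

**Step 3: the bias of $G_k$.** We work with matrix-valued functions $f$ of the state $x$, under the norm $\max_x\|f(x)\|$. Let $\Pi f$ be the constant function equal to the $\nu$-mean of $f$. Since $Q^{jL}-\Pi=(Q^L-\Pi)^j$ for $j\ge1$, Lemma 4.2 gives $\|Q^{jL}-\Pi\|\le\varepsilon^j$. Define linear operators
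$$(Hf)(x)=\mathbb E_x\Big[f(X_L)\Big(I-\frac\alpha L\sum_{t=0}^{L-1}A_t\Big)\Big],\qquad H_j=Q^{(2j+1)L}H\quad(j\ge0).$$

We have $\|H\|\le1+2\alpha\le3/2$, and
$$(H_jf)(x)=\mathbb E_x\big[f(X_{2(j+1)L})B_{j+1}\big].$$
So (15) and Cauchy–Schwarz give $\|H_0\|\le1-\eta$. Repeated use of the Markov property gives
$$\mathbb E_xW(u)=(H_{u_1}\cdots H_{u_k}I)(x),$$
where $I$ is the constant function equal to the identity matrix.

Let $J_0=H_0$ and $J_j=H_j-H_{j-1}$ for $j\ge1$. Then
$$\mathbb E_x\nabla W(u)=(J_{u_1}\cdots J_{u_k}I)(x),\qquad\|J_j\|\le\tfrac32\big(\varepsilon^{2j+1}+\varepsilon^{2j-1}\big)\le3\varepsilon^j\quad(j\ge1).$$
The series $\sum_jJ_j$ converges absolutely to $\Pi H$, and $\Pi H$ maps a constant matrix $Z$ to the constant matrix $ZB$. Summing over all $u$ therefore gives
$$\sum_u\mathbb E_x\nabla W(u)=(\Pi H)^kI=B^k .$$

Put $y=\eta/(8\varepsilon)=e^{L/(2\tau)-\Lambda}$. By (14), $y\ge e^{L/(4\tau)}\ge1$. Also,
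$$\sum_{j\ge0}y^j\|J_j\|\le1-\eta+\frac{3\eta/8}{1-\eta/8}\le1-\frac\eta2 .$$
By (16), only the terms with $|u|>m$ contribute to the bias, so
$$\|\mathbb E_xG_k-B^k\|\le\sum_{|u|>m}\prod_{p=1}^k\|J_{u_p}\|\le y^{-(m+1)}\Big(1-\frac\eta2\Big)^k .$$
Finally, (2), (14) and (4) give
$$(m+1)\log y\ge\frac{\eta k}{4\Lambda}\cdot\frac1{4\tau}\cdot\frac n{16k}=\frac{\eta n}{256\,\tau\Lambda}\ge\ell .$$
We conclude that

$$\|\mathbb E_xG_k-B^k\|\le e^{-\ell}(1-\eta/2)^k. \tag{18}$$

**Step 4: the fluctuation of $G_k$.** Lemma 4.2, applied to $(A_t-A)v$, gives
$$\|(B_j-B)v\|_{L^2}\le28\alpha\sqrt{\tau/L}\,\|v\|\le28\sqrt{\tau k/n}\,\|v\|,$$
where we used $\alpha\le1/4$ and (14). Consider the telescoping identity
$$W(u)-B^k=\sum_{p=1}^kB_{j_k}\cdots B_{j_{p+1}}(B_{j_p}-B)B^{p-1}$$
applied to $v$. The vector $B^{p-1}v$ is deterministic. The later factors can be removed one at a time, starting from the left, by (15). Hence
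$$\|(W(u)-B^k)v\|_{L^2}\le28k^{3/2}(1-\eta)^{k-1}\sqrt{\tau/n}\,\|v\|.$$
Using $\sum_uw_u=1$, (17) and $\eta\le1/16$, we obtain

$$\|(G_k-B^k)v\|_{L^2}\le30\,k^{3/2}e^{-\eta k/2}\sqrt{\tau/n}\,\|v\|. \tag{19}$$

**Step 5: summing the series.** We have
$$M-A^{-1}=\alpha\sum_{k=1}^{K-1}(G_k-B^k)-\alpha\sum_{k\ge K}B^k .$$
The last term has norm at most $\alpha e^{-\ell}/\eta$, because $K\ge\ell/\eta$. Summing (18) gives $\|\mathbb EM-A^{-1}\|\le3\alpha e^{-\ell}/\eta\le e^{-\ell}/\eta$. Summing (19) by the triangle inequality in $L^2$, with $\sum_kk^{3/2}e^{-\eta k/2}=O(\eta^{-5/2})$, gives the second claim. Neither sum requires the matrices $G_k$ to be independent. ∎

## 5 Proof of Theorem 3.2

In part (a), the mean of a local estimator is nearly a polynomial of low degree in the unknown parameter, whereas $\theta^*$ has a pole. Bounding bias through polynomial approximation is a classical technique; see, for example, Paninski (2003). We need one lemma, proved after the theorem.

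**Lemma 5.1.** *Every real polynomial $f$ of degree at most $k$ satisfies $\max_{y\in[2,4]}|f(y)-1/y|\ge\frac14\,6^{-(k+1)}$.*

*Proof of Theorem 3.2.* Put $p=1/\tau$.

**Part (a).** Let $S=\{0,\pm1,\pm2\}$ and $\phi(s)=\operatorname{sgn}(s)$. For $y\in[2,4]$, define
$$\mu_y(\pm1)=\frac\omega2,\qquad\mu_y(\pm2)=\frac{\omega(y-1)}2,\qquad\mu_y(0)=1-\omega y,$$
$$P_y=(1-p)I+p\mathbf 1\mu_y^T,\qquad r(s,s')=\big(1-\gamma(1-p)\big)\,s\,\mathbb 1\{|s|=1\}.$$
Both assumptions hold, since $\Phi^TD\Phi=\omega y$ and $\|P_y^t(s,\cdot)-\mu_y\|_1\le2(1-p)^t$. The vectors $\Phi$ and $R$ have $\mu_y$-mean zero, so they are eigenvectors of $P_y$ with eigenvalue $1-p$. Formula (1) then gives $\theta^*=1/y$ for every $\lambda$.

Suppose a scheme has mean squared error at most $1/N$ for all $y$. Let $F_i$ be the output of agent $i$ averaged over its private randomness, viewed as a function of a trajectory. Let $F=\frac1N\sum_iF_i$, with all terms evaluated on one common trajectory. The function $F$ does not depend on $y$. We have $\mathbb E_yF=\mathbb E_y\bar\theta$ and, by convexity and the independence of the agents,
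$$\operatorname{Var}_yF\le\frac1N\sum_i\operatorname{Var}_y\theta(i)=N\operatorname{Var}_y\bar\theta\le1 .$$
Thus $|\mathbb E_yF-1/y|\le N^{-1/2}$ and $\mathbb E_yF^2\le1+(3/2)^2\le4$.

The distribution $\mu_y$ is a mixture of the point mass at $0$, with weight $1-4\omega$, and a distribution $\mu'_y$ that is affine in $y$, with weight $4\omega$. We generate the trajectory in two stages. First we decide at which times the state is kept, set to $0$, or drawn from $\mu'_y$. Then we make the draws. The law of the first stage does not depend on $y$, and the number $Z$ of draws from $\mu'_y$ is stochastically at most $1+\operatorname{Bin}(T,4\omega p)$.

Given the first stage, the mean of $F$ is a polynomial in $y$ of degree at most $Z$. So $f(y)=\mathbb E_y[F\,\mathbb 1\{Z\le k\}]$ is a polynomial of degree at most $k$.

Choose $k=\lceil400\omega pT\rceil+10$. By the exponential Markov inequality and $100\ge36e$,
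$$\mathbb P(Z>k)\le100^{-k}e^{396\omega pT}\le36^{-k}e^{-10}.$$
Cauchy–Schwarz gives $|f(y)-\mathbb E_yF|\le2e^{-5}6^{-k}\le\frac18\,6^{-(k+1)}$. Lemma 5.1 now forces $N^{-1/2}\ge\frac18\,6^{-(k+1)}$. Hence
$$\log N\le2\log8+2(k+1)\log6\le50+1500\,\omega pT .$$

**Part (b).** Let $S=\{0,\dots,T+1\}$, $\phi\equiv1$ and $s_0=0$. From $s$, the chain moves to $0$ with probability $p$, and otherwise to $\min\{s+1,T+1\}$. Coupling the returns to $0$ gives $\|P^t(s,\cdot)-\mu\|_1\le2(1-p)^t$, and $\mu(T+1)=(1-p)^{T+1}$.

The two problems have rewards $r(s,s')=\pm\mathbb 1\{s=T+1\}$. By (1), their stationary points are $\pm(1-p)^{T+1}/(1-\gamma)$. No agent can reach state $T+1$ in $T$ steps, so the observations have the same law in both problems. Every algorithm therefore has mean squared error at least $(1-p)^{2T+2}$ on one of them. The claim follows from $1-p\ge4^{-p}$ for $p\le1/2$. ∎

### 5.1 Proof of Lemma 5.1

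By the extremal property of Chebyshev polynomials (Rivlin, 1974), a polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(|x|+\sqrt{x^2-1})^j$ at every real $x$ with $|x|\ge1$. We apply this, with $x=y-3$, to $1-yf(y)$. This polynomial has degree at most $k+1$ and equals $1$ at $y=0$. Therefore
$$1\le(3+\sqrt8)^{k+1}\max_{[2,4]}|1-yf(y)|\le4\cdot6^{k+1}\max_{[2,4]}|f(y)-1/y| .\qquad∎$$

## 6 Proof of Lemma 2.1

Let the states $s_t$ be independent and uniform on $\{0,1\}$, with $\phi(s)=s$, $r\equiv1$ and $\gamma=1/2$. Then $\omega=1/2$, $\theta^*=4/3$, and the step size is $8/(t+1)$. The error $\Delta_t=\theta_t-\theta^*$ of one agent satisfies
$$\Delta_{t+1}=\Delta_t+\frac{8s_t}{t+1}\Big[\frac23\Big(s_{t+1}-\frac12\Big)-\Big(1-\frac{s_{t+1}}2\Big)\Delta_t\Big].$$

Put $u_t=\mathbb E\Delta_t$ and $w_t=\mathbb E[(2s_t-1)\Delta_t]$. Since $s_{t+1}$ is independent of $(s_t,\Delta_t)$,

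$$(t+1)u_{t+1}=(t-2)u_t-3w_t,\qquad(t+1)w_{t+1}=\tfrac43+u_t+w_t. \tag{20}$$

These equations show that $\max\{1,|u_t|,|w_t|\}$ is nonincreasing for $t\ge3$. The second equation then gives $w_t=O(1/t)$. Multiplying the first equation by $t(t-1)$ and telescoping yields

$$T(T-1)(T-2)\,u_T=-3\sum_{t=2}^{T-1}t(t-1)w_t. \tag{21}$$

Hence $u_T=O(1/T)$. Returning to (20), we find $tw_t\to4/3$, and then (21) gives $Tu_T\to-2$. For every $N$,
$$\mathbb E\|\bar\theta-\theta^*\|^2\ge u_T^2=\frac{4+o(1)}{T^2}.\qquad∎$$

## 7 Conclusions

Once the local bias is corrected, one-shot averaging gives a linear speedup for TD($\lambda$) under Markov sampling with exponentially many agents. It attains the centralized constant for every subexponential number of agents. For a fixed discount factor, the exponent has the optimal dependence on $T$ and $\tau$, and its dependence on $\omega$ is optimal up to a factor $\log(1/\omega)$. We have not optimized the polynomial constant $C$. Removing the logarithm and finding the correct dependence of the exponent on $1-\gamma$ remain open.
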